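# Beyond $\sqrt m$ for the Unsplittable Flow Problem: A Time–Approximation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azar and Regev gave a combinatorial $O(\sqrt m)$ approximation algorithm for the *classical* unsplittable flow problem (UFP), in which the graph has $m$ edges and no demand exceeds the smallest capacity. We obtain better ratios by allowing superpolynomial time. For every integer $\Lambda\ge\log m$ we give a deterministic $O(\Lambda)$ approximation algorithm for the classical UFP, in directed or undirected graphs, that runs in time $|I|^{O(1+(m/\Lambda^2)\log^5 m)}$ on inputs of length $|I|$. Thus for every fixed $c$ the ratio $\sqrt m/\log^c m$ is attainable in quasi-polynomial time. For fixed $0<\epsilon<1/2$, the ratio $m^{1/2-\epsilon}$ is attainable in time $|I|^{\tilde O(m^{2\epsilon})}$. Under the Exponential Time Hypothesis, in directed graphs, these exponents are optimal up to polylogarithmic factors (for $c>1/2$ in the first case).

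We also consider the *extended* UFP, in which demands may exceed capacities. Here we give a strongly polynomial combinatorial $O(\sqrt{m\log(2+d_{max}/u_{min})})$ approximation algorithm. It matches the dependence on $d_{max}/u_{min}$ in the known lower bound.

## 1 Introduction

An instance of the UFP consists of a directed or undirected graph with $n$ vertices and $m$ edges, capacities $u(e)$, and $l$ requests. Request $j$ asks to send a demand $d_j$ from $s_j$ to $t_j$ along one path, and pays a profit $r_j$ if it is served. We seek a most profitable set of requests that can be routed together within the capacities. The instance is *classical* if the largest demand $d_{max}$ is at most the smallest capacity $u_{min}$. The problem without this assumption is the *extended* UFP. Setting all demands, profits and capacities to 1 gives the edge disjoint paths problem (EDP).

**Previous results:** The ratio $O(\sqrt m)$ was obtained for the EDP by Kleinberg [14], and for the classical UFP by Baveja and Srinivasan [4] using randomized rounding. The main theorem of Azar and Regev [2] attains it with a strongly polynomial combinatorial algorithm. Guruswami et al. [10] showed that the ratio $m^{1/2-\epsilon}$ is NP-hard to attain for the directed EDP.

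Later bounds are stated in terms of $n$. They include $\tilde O(n^{2/3})$ for the EDP in simple directed graphs [7, 20], and $O(\sqrt n)$ for the classical UFP in undirected and in acyclic graphs [8]. These do not improve on $O(\sqrt m)$ in sparse graphs, where the flow relaxation has integrality gap $\Omega(\sqrt m)$ (see [8]).

For several other problems with polynomial hardness of approximation, it is known how the ratio improves with the running time [3, 6]. We know of no such result for the EDP or the UFP beyond enumeration. For the EDP, guessing the shortest $1/\Lambda$ fraction of the optimal paths gives ratio $O(\Lambda)$ in time $2^{\tilde O(m/\Lambda)}$. This is about $2^{\sqrt m}$ even for ratios just below $\sqrt m$.

For the extended UFP, [2] gives the ratio $O(\sqrt m\log(2+d_{max}/u_{min}))$ and a lower bound of $\Omega(m^{1/2-\epsilon}\sqrt{\log(2+d_{max}/u_{min})})$. Shepherd and Vetta [18] extended the lower bound to undirected graphs and asked to resolve the discrepancy between the logarithm and its square root.

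**Our results:** Our main result is that the ratio $O(\Lambda)$ needs an exponent of only $\tilde O(m/\Lambda^2)$. In particular, the ratio of [2] can be beaten by any polylogarithmic factor in quasi-polynomial time. This algorithm uses linear programming, and we do not obtain the ratio $o(\sqrt m)$ in polynomial time. Under the Exponential Time Hypothesis (ETH), superpolynomial time is necessary in directed graphs for any gain of $\log^c m$ with $c>1/2$.

The idea is as follows. A greedy algorithm competes with the optimal paths that have at most $\Lambda$ edges of small capacity. Only $\tilde O(m/\Lambda)$ optimal paths remain, so it suffices to route about $m/\Lambda^2$ of them. The obstacle is that finding even two disjoint paths in a directed graph is NP-hard [9]. However, a random $1/\Lambda$ fraction of the optimum leaves the network almost empty. We use this room to replace parts of the sampled paths by detours from a precomputed list. The modified paths cross each position of a fixed vertex order only a few times, so dynamic programming can find an equally good solution.

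Several ingredients come from earlier work.

- The vertex order comes from a directed expander hierarchy, a notion due to Bernstein et al. [5]. We build it by the top-down exchange argument of [17, 11].
- Rerouting a path from one of its first few positions to one of its last few goes back to the shortening lemma of Kolman and Scheideler [15]. It is used for single-commodity flow in [5].
- The dynamic program is in the spirit of those for acyclic graphs [9] and for bounded directed tree-width [13].
- The greedy algorithms adapt those of [1, 2].

The new step is Lemma 3.4, which shows that an $\Omega(1/\Lambda)$ fraction of the profit of the long paths can be put in a form that the dynamic program can find.

In summary, we prove:

- **Classical UFP** (Theorem 3.6): for every integer $\Lambda\ge\log m$, a deterministic $O(\Lambda)$ approximation in time $|I|^{O(1+(m/\Lambda^2)\log^5m)}$.
- **Extended UFP** (Theorem 4.1): a strongly polynomial combinatorial $O(\sqrt{m\log(2+d_{max}/u_{min})})$ approximation.
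- **Lower bound** (Theorem 5.1): under ETH, the directed EDP has no $\Lambda$ approximation in time $2^{o(m/\Lambda^2)}$, for $\Lambda=m^{1/2-\epsilon}$ with $0<\epsilon<1/2$ and for $\Lambda=\sqrt m/\log^c m$ with $c>1/2$. This follows from known reductions.

## 2 Notation

Logarithms are to base 2. All demands, profits and capacities are positive rationals. We assume that $m\ge8$, that there are no loops or isolated vertices, that $s_j\ne t_j$, and that each request can be routed on its own. The set of requests is $T$. For $S\subseteq T$ we write $r(S)$ and $d(S)$ for its total profit and demand. The *load* of an edge is the total demand routed through it, and $L(e)$ is the load of $e$ divided by $u(e)$.

We work with directed graphs. An undirected edge $\{x,y\}$ can be replaced by two new vertices $a,b$ and five directed edges $(x,a),(y,a),(a,b),(b,x),(b,y)$ of the same capacity. This preserves the feasible solutions and multiplies $m$ by 5.

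We use two elementary facts. The first is a form of [2, Lemma 2.1].

**Lemma 2.1** *Order the requests by non-increasing $r_j/d_j$, and let $S^i$ be the set of members of $S$ among the first $i$ requests. If $d(X^i)\le\beta\, d(Y^i)$ for all $i$, then $r(X)\le\beta\, r(Y)$.*

**Proof:** Put $b_i=r_i/d_i$ and $b_{l+1}=0$. Then $r(S)=\sum_i(b_i-b_{i+1})\,d(S^i)$ for every $S$, and all the coefficients are non-negative. ∎

**Lemma 2.2** *Let $d_j\le u(e)$, and let requests other than $j$ put a load $x>u(e)-d_j$ on $e$. If $d_j\le u(e)/2$, or if each of these requests has demand at least $d_j/2$, then $x>u(e)/3$.*

**Proof:** In the first case $x>u(e)/2$. In the second case $x>0$, so $x\ge d_j/2$ and $u(e)<x+d_j\le3x$. ∎

## 3 Algorithm for the Classical UFP

Fix an integer $\Lambda\ge\log m$. Scale the instance so that $d_{max}=1$, and hence $u(e)\ge1$ for all $e$. Let $\gamma=\lceil4\log m\rceil$, and split the requests into three classes:

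$$T_1=\{j: d_j>\tfrac12\},\qquad T_2=\{j:\tfrac1\gamma<d_j\le\tfrac12\},\qquad T_3=\{j:d_j\le\tfrac1\gamma\}.$$

Lemma 2.2 applies whenever all the requests involved belong to one class.

For the classes $T_1$ and $T_2$, an edge is *narrow* if $u(e)<\gamma$ and *wide* otherwise. Let $m_0\le m$ be the number of these narrow edges. For the class $T_3$ every edge is wide. In all cases,

$$\gamma d_j\le u(e)\quad\text{whenever $e$ is wide for the class of $j$.}\tag{1}$$

A path is *short* if it has at most $\Lambda$ narrow edges, and *long* otherwise.

### 3.1 Short Paths

The following routine keeps a number $y(e)$, initially 1, for every wide edge. The *price* $c(e)$ is $L(e)$ for a narrow edge and $(y(e)-1)/m$ for a wide edge.

> $SHORT(T_i)$:
> for each $j\in T_i$ in non-increasing order of $r_j/d_j$:
> if some short path from $s_j$ to $t_j$ has total price below $1/3$, then route $j$ on it and multiply $y(e)$ by $1+\gamma d_j/u(e)$ for each of its wide edges.

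**Lemma 3.1** *SHORT runs in polynomial time and returns a feasible solution $\mathcal P$. If $\mathcal Q\subseteq T_i$ has a feasible routing on short paths, then $r(\mathcal Q)\le(1+3\Lambda+6\gamma)\,r(\mathcal P)$.*

**Proof:** A cheapest short path can be found by a shortest path computation that also counts narrow edges.

Suppose that $j$ is routed through $e$. If $e$ is narrow, then $L(e)<1/3$ beforehand, so $j$ fits by Lemma 2.2. Suppose that $e$ is wide. By (1) and the inequality $1+x\ge2^x$ for $0\le x\le1$, we always have $y(e)\ge2^{\gamma L(e)}$. Before $j$ is routed we have $y(e)<1+m/3\le m$, so $L(e)<1/2$. Again $j$ fits, by (1).

Let $\Phi=\sum_eu(e)c(e)$. When $j$ is routed, each narrow edge of its path adds $d_j$ to $\Phi$, and each wide edge adds $\gamma d_j\,y(e)/m$. The terms $y(e)/m$ on the path sum to at most $1/3+1$. So after $t$ requests, $\Phi\le(\Lambda+2\gamma)\,d(\mathcal P^t)$.

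Let $\mathcal R=\mathcal Q\setminus\mathcal P$. The path $Q_j$ of a request $j\in\mathcal R$ had price at least $1/3$ when $j$ was examined, and prices never decrease. Hence, with the prices after $t$ requests,

$$\tfrac13 d(\mathcal R^t)\le\sum_{j\in\mathcal R^t}d_j\sum_{e\in Q_j}c(e)\le\Phi\le(\Lambda+2\gamma)\,d(\mathcal P^t).$$

Lemma 2.1 completes the proof. ∎

### 3.2 Ordering the Vertices

Give each edge the integer weight $w(e)=\min\{\lceil u(e)\rceil,\gamma^2m\}$. Then $w(e)\le2u(e)$ for every edge, and $w(e)\le\gamma$ for every narrow edge. Let $\delta^+(S)$ denote the set of edges leaving $S$ in the graph under discussion. We use the theorem of Leighton and Rao on directed product flows [16, Section 2.4].

> *Consider a strongly connected directed graph on a set $X$ of at most $n$ vertices, with positive edge capacities $w$ and non-negative vertex weights $\pi$, at least two of them positive. In polynomial time one can find a number $f$, a feasible multicommodity flow sending $f\pi(x)\pi(x')$ from $x$ to $x'$ for all $x\ne x'$, and a set $\emptyset\ne S\subsetneq X$ with $w(\delta^+(S))\le O(\log n)\,f\,\pi(S)\,\pi(X\setminus S)$.*

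**Lemma 3.2** *There is a number $\rho_0=O(\log n)$, $\rho_0\ge1$, with the following property. Let $G[X]$ be strongly connected, with $|X|\ge2$. In polynomial time one can find a set $B_X$ of edges of $G[X]$ and a list $\mathcal L_X$ of walks in $G[X]$ such that:*

*(a) Every strongly connected component of $G[X]-B_X$ has at most $|X|/2$ vertices.*

*(b) For all $a,b\in B_X$ there is a distribution $D_{a,b}$ on walks of $\mathcal L_X$ from the tail of $a$ to the head of $b$. If numbers $z(a,b)\ge0$ satisfy $\sum_bz(a,b)\le w(a)$ for all $a$ and $\sum_az(a,b)\le w(b)$ for all $b$, then every edge $e$ satisfies*

$$\sum_{a,b}z(a,b)\Pr_{W\sim D_{a,b}}[e\in W]\le\rho_0\,w(e).$$

**Proof:** We maintain a set $B$ that satisfies (a), starting with all edges of $G[X]$. Such a set is never empty. Let $\pi(x)$ be the weight of the edges of $B$ incident with $x$, and apply the Leighton–Rao theorem to $G[X]$.

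Suppose first that

$$w(\delta^+(S))<\frac{\pi(S)\,\pi(X\setminus S)}{2\pi(X)}.\tag{2}$$

Let $S'$ be one of $S$ and $X\setminus S$ that has at most $|X|/2$ vertices. Remove from $B$ all edges with an endpoint in $S'$, and then add $\delta^+(S)$. We remove weight at least $\pi(S')/2$, and by (2) we add less than $\pi(S')/2$. So the integer $w(B)$ decreases.

Property (a) is preserved. Each new component lies inside $S'$ or inside $X\setminus S'$, because $\delta^+(S)\subseteq B$. Those inside $S'$ are small enough. Those inside $X\setminus S'$ are contained in old components, because $B$ has not changed there.

After at most $\gamma^2m^2$ such steps, (2) fails, and we set $B_X=B$. Now $f\ge1/(O(\log n)\pi(X))$. By scaling the flow, we can send $\pi(x)\pi(x')/\pi(X)$ between all ordered pairs while putting at most $O(\log n)w(e)$ on each edge $e$. Decompose this flow into polynomially many paths. Let $\mathcal L_X$ consist of all concatenations of two such paths, where a path from a vertex to itself is empty.

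To sample from $D_{a,b}$, use two-phase routing [19]. Choose a vertex $v$ with probability $\pi(v)/\pi(X)$. Follow a flow path from the tail of $a$ to $v$, and then one from $v$ to the head of $b$, each chosen in proportion to its flow.

Under the numbers $z$, first phases from $x$ to $v$ have total weight at most $\pi(x)\pi(v)/\pi(X)$, since the edges of $B$ with tail $x$ weigh at most $\pi(x)$. The same bound holds for second phases from $v$ to $x$. So the sum in (b) is at most twice the flow on $e$. ∎

We now define *clusters* recursively. Every strongly connected component of $G$ with at least two vertices is a cluster. For each cluster $X$ we compute $B_X$ and $\mathcal L_X$. Every strongly connected component of $G[X]-B_X$ with at least two vertices is again a cluster. There are at most $n$ clusters, and by (a) each vertex lies in at most $h=\lceil\log n\rceil$ of them. Put $\rho=h\rho_0=O(\log^2m)$.

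Order the vertices as $v_1,\dots,v_n$, from left to right, as follows. List the components of $G$ in topological order. Inside each cluster $X$, list the components of $G[X]-B_X$ in topological order, and continue recursively. Every cluster is then an interval.

Call an edge *backward* if its head is to the left of its tail, and *forward* otherwise. The two ends of a backward edge lie in a common cluster. If $X$ is the smallest such cluster, they lie in different components of $G[X]-B_X$. Therefore:

$$\text{every backward edge belongs to $B_X$ for a cluster $X$ containing both its ends.}\tag{3}$$

### 3.3 Routings of Small Width

A *link* is either an edge of $G$ or a *detour*, which is a pair $(X,W)$ with $X$ a cluster and $W\in\mathcal L_X$. The tail, head and edges of a detour are those of $W$.

The *span* of an edge is the interval between its ends, inclusive. The span of a detour $(X,W)$ is $X$. Thus the span of a link contains its tail, its head, and the ends of all its edges.

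A *sketch* for request $j$ is a sequence of distinct links forming a walk from $s_j$ to $t_j$. It *uses* an edge $e$ if $e$ is one of its links or lies on one of its detours. A *sketched routing* consists of a set of requests with one sketch each. It is *feasible* if, for every $e$, the requests whose sketches use $e$ have total demand at most $u(e)$. Its *width* is the maximum, over vertices $v$, of the number of pairs $(j,\lambda)$ such that $\lambda$ is a link in the sketch of $j$ whose span contains $v$.

**Lemma 3.3** *There is an algorithm $SWEEP(N)$ that runs in time $|I|^{O(N)}$ for $N\ge1$ and returns a feasible solution at least as profitable as every feasible sketched routing of width at most $N$.*

**Proof:** An *item* is a pair consisting of a request and a link. There are polynomially many items. Call a set $A$ of items *valid* if:

1. For each request $j$, the number of its links leaving a vertex minus the number entering it is 0 at every vertex other than $s_j,t_j$, and is 0 or 1 at $s_j$.
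2. For each edge $e$, the requests having a link that contains $e$ have total demand at most $u(e)$.

The *value* of $A$ is the total profit of the requests for which the difference at $s_j$ is 1. The links of such a request contain a walk from $s_j$ to $t_j$. Expanding its detours and deleting cycles gives a path. So a valid set yields a feasible solution whose profit is its value. Conversely, a feasible sketched routing is a valid set whose value is its profit.

Let $A_i$ consist of the items of $A$ whose span contains $v_i$. The set $A_i$ alone determines:

- whether condition 1 holds at $v_i$;
- whether condition 2 holds for the edges with tail $v_i$;
- the value contributed by the requests with source $v_i$.

Now take any sets $A_1,\dots,A_n$ such that the span of each item of $A_i$ contains $v_i$. Since spans are intervals, these sets arise from a single set $A$ exactly when, for each $i$, the sets $A_i$ and $A_{i+1}$ agree on the items whose span contains both $v_i$ and $v_{i+1}$.

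Hence a most valuable valid set with all $|A_i|\le N$ corresponds to a heaviest path in a layered acyclic graph with $n$ layers and $|I|^{O(N)}$ nodes per layer. ∎

### 3.4 Long Paths

**Lemma 3.4** *Let $\mathcal Q$ be a non-empty subset of $T_1$ or of $T_2$ that has a feasible routing on long paths $Q_j$. Put $g=r(\mathcal Q)/(144\Lambda)$. Then either some request has profit at least $g$, or there is a feasible sketched routing of profit at least $g$ and width at most $h\rho\gamma^2m_0/\Lambda^2$.*

**Proof:** All demands in $\mathcal Q$ exceed $1/\gamma$, so a narrow edge lies on fewer than $\gamma^2$ of the paths. Hence

$$|\mathcal Q|\le k:=\gamma^2m_0/\Lambda .$$

In particular, no edge has load more than $\gamma^2m$, and so

$$\sum_{j\in\mathcal Q:\,e\in Q_j}d_j\le w(e)\quad\text{for every }e.\tag{4}$$

Put $\theta=r(\mathcal Q)/(2k\rho)$, and let $\mathcal Q'$ consist of the requests of $\mathcal Q$ with $r_j\ge\theta\rho$. The other requests have total profit at most $k\theta\rho$, so $r(\mathcal Q')\ge r(\mathcal Q)/2$. For $j\in\mathcal Q'$ put $\tau_j=\lceil r_j/\theta\rceil$. Then

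$$\tau_j\ge\rho,\qquad r_j/\theta\le\tau_j\le2r_j/\theta.\tag{5}$$

*Step 1: inserting detours.* Independently for each $j\in\mathcal Q'$ we build a random sketch $S_j$. Start with the sequence of edges of $Q_j$, and visit the clusters once each, in any fixed order. At cluster $X$, consider the links of the current sequence that are edges in $B_X$. Edges inside detours are not counted. If there are at most $2\tau_j$ such links, do nothing. Otherwise, choose $a$ uniformly among the first $\tau_j$ of them and $b$ uniformly among the last $\tau_j$. Draw $W$ from $D_{a,b}$, and replace the part of the sequence from $a$ to $b$, inclusive, by the detour $(X,W)$.

The replaced part may contain earlier detours, which then disappear. No step adds an edge as a link. So in the end, for each cluster $X$, the sketch $S_j$ has at most one detour of $X$ and at most $2\tau_j$ links that are edges in $B_X$.

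**Claim 3.5** *For every vertex $v$, at most $9h\tau_j$ links of $S_j$ have $v$ in their span.*

**Proof:** At most $h$ of these links are detours. By (3), a backward edge whose span contains $v$ belongs to $B_X$ for a cluster $X$ containing $v$. So at most $2h\tau_j$ of the links are backward edges. Since $Q_j$ is a simple path, at most two are edges incident with $v$.

The remaining links are forward edges that jump from the left of $v$ to its right. Between two consecutive jumps, the walk uses a link whose tail is to the right of $v$ and whose head is not. That link is a detour or a backward edge, and its span contains $v$. So there are at most $1+h+2h\tau_j$ jumps. The total is at most $2(h+2h\tau_j)+3\le9h\tau_j$. ∎

*Step 2: the load of the detours.* Let $p_j(e)$ be the probability that $e$ lies on a detour of $S_j$. Suppose that numbers $x_j\ge0$ and $\xi>0$ satisfy $x_j/\tau_j\le\xi d_j$ for all $j\in\mathcal Q'$. We claim that

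$$\sum_{j\in\mathcal Q'}x_j\,p_j(e)\le\xi\rho\,w(e)\quad\text{for every }e.\tag{6}$$

Fix a cluster $X$ and put

$$z(a,b)=\frac1\xi\sum_{j\in\mathcal Q'}x_j\Pr[\text{$j$ chooses $(a,b)$ at $X$}].$$

A given edge is chosen by $j$ in the role of $a$ only if it lies on $Q_j$, and then with probability at most $1/\tau_j$, whatever happened at earlier clusters. The same holds for the role of $b$. By (4), the numbers $z$ therefore satisfy the hypothesis of Lemma 3.2(b). So the detours drawn at $X$ contribute at most $\xi\rho_0w(e)$ to the left side of (6). At most $h$ clusters contain the ends of $e$, which proves (6).

We apply (6) twice. By (5) we may take $x_j=d_j$ and $\xi=1/\rho$, which gives

$$\sum_jd_j\,p_j(e)\le w(e)\le2u(e).\tag{7}$$

Since $r_j/\tau_j\le\theta\le\theta\gamma d_j$, we may also take $x_j=r_j$ and $\xi=\theta\gamma$. Summing over the narrow edges gives

$$\sum_{e\text{ narrow}}\ \sum_jr_j\,p_j(e)\le m_0\,\theta\gamma^2\rho=\tfrac12\Lambda\,r(\mathcal Q).\tag{8}$$

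*Step 3: sampling.* Select each $j\in\mathcal Q'$ independently with probability $\sigma=1/(36\Lambda)$. The load of $e$ is now the total demand of the selected requests whose sketches use $e$. The contributions of different requests are independent. By (7) and the feasibility of $\mathcal Q$, the expected load is at most $3\sigma u(e)$.

Call $e$ *overloaded* if its load exceeds $u(e)$. Discard every selected request that has an overloaded edge on one of its detours. The remaining sketches form a feasible sketched routing. Indeed, a remaining request can use an overloaded edge only as an edge of its original path $Q_j$, and the original paths are jointly feasible.

Condition on $j$ being selected and on $S_j$, and let $e$ lie on a detour of $S_j$.

- If $e$ is narrow and overloaded, then by Lemma 2.2 the other requests put more than $u(e)/3$ on it. By Markov's inequality, this has probability at most $9\sigma$.
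- If $e$ is wide and overloaded, then the other requests put more than $u(e)/2$ on it. Measured in units of $u(e)/\gamma$, their load is, by (1), a sum of independent variables in $[0,1]$. Its mean is at most $3\sigma\gamma\le\gamma/12$. By the Chernoff bound, such a sum exceeds a number $t$ that is at least six times its mean with probability at most $2^{-t}$. Taking $t=\gamma/2$ gives probability at most $m^{-2}$.

By the union bound, (8) and $m\ge8$, the expected profit of the remaining requests is at least

$$\sigma\sum_{j\in\mathcal Q'}r_j\Big(1-\frac1m-9\sigma\sum_{e\text{ narrow}}p_j(e)\Big)\ \ge\ \sigma\Big(\frac7{16}-\frac18\Big)r(\mathcal Q)\ \ge\ g.$$

*Step 4: bounding the width.* Fix an outcome whose remaining profit is at least $g$. If every request has profit below $g$, then some subset $\mathcal S$ of the remaining requests has $g\le r(\mathcal S)\le2g$. Its sketches form a feasible sketched routing. By Claim 3.5 and (5), the width is at most

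$$9h\sum_{j\in\mathcal S}\tau_j\le\frac{36hg}{\theta}=\frac{h\rho k}{2\Lambda}\le\frac{h\rho\gamma^2m_0}{\Lambda^2}.\qquad∎$$

### 3.5 The Combined Algorithm

> $TRADEOFF(\Lambda)$:
> compute the clusters, their lists and the vertex order;
> put $N=1+\lfloor h\rho\gamma^2m_0/\Lambda^2\rfloor$;
> return the best of $SHORT(T_1)$, $SHORT(T_2)$, $SHORT(T_3)$, $SWEEP(N)$, and the most profitable single request.

**Theorem 3.6** *For every integer $\Lambda\ge\log m$, TRADEOFF is a deterministic $O(\Lambda)$ approximation algorithm for the classical UFP. Its running time is*

$$|I|^{O(1+(m_0/\Lambda^2)\log^5m)},$$

*where $m_0\le m$ is the number of edges of capacity below $\lceil4\log m\rceil\,d_{max}$. For undirected graphs the same holds with $m$ in place of $m_0$.*

**Proof:** Let $A$ be the profit returned. Split an optimal solution by class, and split each class into short and long paths. The class $T_3$ has no long paths.

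By Lemma 3.1, each of the three short parts has profit at most $(1+3\Lambda+6\gamma)A$. By Lemmas 3.3 and 3.4, each of the two long parts has profit at most $144\Lambda A$. Since $\gamma=O(\Lambda)$, the ratio is $O(\Lambda)$.

Everything except $SWEEP$ takes polynomial time, and $h\rho\gamma^2=O(\log^5m)$. Randomness was used only in the proof of Lemma 3.4, not by the algorithm. The undirected case follows from the reduction in Section 2. ∎

**Corollary 3.7** *Fix $c>0$ and $0<\epsilon<1/2$. The classical UFP can be approximated within $O(\sqrt m/\log^cm)$ in time $|I|^{O(\log^{2c+5}m)}$, and within $O(m^{1/2-\epsilon})$ in time $|I|^{O(m^{2\epsilon}\log^5m)}$.*

The constants in these ratios can be made 1 by decreasing $\Lambda$ by a constant factor.

Theorem 3.6 also applies to maximum-profit vertex disjoint paths. Split each vertex into an edge of capacity 1, and give the original edges capacity $\gamma$. Then $m_0=n$, so for $\Lambda\ge\log n$ we get the ratio $O(\Lambda)$ in time $|I|^{O(1+(n/\Lambda^2)\log^5n)}$.

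## 4 Algorithm for the Extended UFP

We now drop the assumption $d_{max}\le u_{min}$ and return to polynomial time. The routine below is that of [2]. The gain comes from using one threshold for all demand classes, which lets us charge the total capacity of the network once rather than once per class.

Let $C_0$ consist of the requests $j$ for which no capacity lies in $[d_j,2d_j)$. To form the other classes, repeatedly take the largest remaining demand $\Delta$ and make one class of all remaining requests with demand in $(\Delta/2,\Delta]$.

Successive values of $\Delta$ drop by a factor of at least 2, and each lies in $(u(e)/2,u(e)]$ for some edge $e$. In particular they all exceed $u_{min}/2$, and no edge accounts for two of them. So the number $\kappa$ of classes satisfies

$$\kappa\le1+\min\{m,\ 2+\log(2+d_{max}/u_{min})\}.$$

Within each class, Lemma 2.2 applies to every request $j$ and every edge with $u(e)\ge d_j$. Let $r_{max}$ be the largest profit.

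> $EXTENDED$:
> for each class $C$ and each $\alpha=2^ir_{max}/(4m)$ with $0\le i\le\lceil\log l\rceil$, run $GREEDY(C,\alpha)$ on the empty network;
> return the best solution.
>
> $GREEDY(C,\alpha)$:
> for each $j\in C$ in non-increasing order of $r_j/d_j$:
> if $j$ fits on a path $P$ from $s_j$ to $t_j$ with $\sum_{e\in P}d_j/u(e)\le r_j/\alpha$, then route $j$ on $P$.

**Theorem 4.1** *EXTENDED is a strongly polynomial algorithm for the extended UFP with approximation ratio $12\sqrt{\kappa m}=O(\sqrt{m\log(2+d_{max}/u_{min})})$.*

**Proof:** There are $O(m\log l)$ calls to $GREEDY$. Each makes at most $l$ shortest path computations, on the edges where the current request fits.

Let $\mathcal Q$ be an optimal solution, with paths $Q_j$ and profit $Z$, and let $A$ be the profit returned. Since $r_{max}\le Z\le l\,r_{max}$, one of the values of $\alpha$ satisfies $Z/(4m)\le\alpha\le Z/(2m)$. Fix this value.

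Call $j\in\mathcal Q$ *costly* if $\sum_{e\in Q_j}d_j/u(e)>r_j/\alpha$. Since $\mathcal Q$ is feasible, the costly requests of all classes together have profit at most $\alpha m\le Z/2$.

Fix a class $C$, and let $\mathcal P$ be the set routed by $GREEDY(C,\alpha)$. Let $H$ be the number of edges with $L(e)>1/3$ at the end of that run. The acceptance rule gives $r(\mathcal P)\ge\alpha\sum_eL(e)$, so $H\le3A/\alpha$.

Let $\mathcal R$ consist of the requests of $(\mathcal Q\cap C)\setminus\mathcal P$ that are not costly. Each $j\in\mathcal R$ failed to fit on some edge of $Q_j$, and by Lemma 2.2 that edge had $L(e)>1/3$. After $t$ requests there are at most $H$ edges with $L(e)>1/3$, and each has capacity at most $3d(\mathcal P^t)$. The optimal path of every request in $\mathcal R^t$ uses one of them. Hence $d(\mathcal R^t)\le3H\,d(\mathcal P^t)$, and Lemma 2.1 gives

$$r(\mathcal R)\le3HA\le9A^2/\alpha\le36mA^2/Z.$$

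Summing over the classes, we get $Z/2\le\kappa A+36\kappa mA^2/Z$. One of the two terms on the right is at least $Z/4$, so $Z\le4\kappa A$ or $Z\le12\sqrt{\kappa m}\,A$. Since $\kappa\le2m$, the second bound holds in both cases. ∎

For classical instances this is the $O(\sqrt m)$ bound of [2]. In general it matches the lower bounds of [2, Theorem 5.3] and [18, Theorem 1.5] up to a factor $m^\epsilon$. It therefore resolves the discrepancy noted in [18] in favour of the square root.

## 5 Lower Bound

The exponent $m/\Lambda^2$ in Theorem 3.6 is already visible in the known hardness proof, once its parameters are tracked. In the problem 2DIRPATH we are given a directed graph with two terminal pairs, and must decide whether they can be joined by edge disjoint paths. We use two known facts.

- The reduction of Fortune, Hopcroft and Wyllie [9] from 3SAT has size linear in the length of the formula. By the sparsification lemma [12], ETH therefore implies that 2DIRPATH on $s$ edges cannot be solved in time $2^{o(s)}$.
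- Given a 2DIRPATH instance with $s$ edges and an integer $q\ge2$, Guruswami et al. [10] construct in polynomial time a directed EDP instance with $q$ pairs and at most $Cq^2s$ edges, where $C$ is a constant. Its optimum is $q$ for a yes-instance and at most 1 for a no-instance.

**Theorem 5.1** *Assume ETH. Let $\Lambda(m)$ be $m^{1/2-\epsilon}$ for a fixed $0<\epsilon<1/2$, or $\sqrt m/\log^cm$ for a fixed $c>1/2$. Then the directed EDP has no deterministic $\Lambda(m)$ approximation algorithm with running time $2^{o(m/\Lambda(m)^2)}$.*

**Proof:** Take a 2DIRPATH instance with $s$ edges, where $s$ is large. Let $m$ be the least integer with $m/\Lambda(m)^2\ge4Cs$. For both choices of $\Lambda$ we have $m/\Lambda(m)^2=\Theta(s)$ and $m=2^{o(s)}$.

Put $q=\lfloor\Lambda(m)\rfloor+1\le2\Lambda(m)$. The construction of [10] has at most $m$ edges, and we pad it with isolated edges to exactly $m$. A $\Lambda(m)$ approximation routes at least two pairs if and only if the original instance is a yes-instance. An algorithm as in the statement would thus solve 2DIRPATH in time $2^{o(s)}$. ∎

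For the EDP we may assume that $|I|$ is polynomial in $m$. For these ratios, Theorem 3.6 then takes time $2^{O((m/\Lambda^2)\log^6m)}$. So the two exponents differ by a factor of $O(\log^6m)$.

## 6 Conclusion

Under ETH, for the ratios covered by Theorem 5.1, the time needed to approximate the directed classical UFP within $\Lambda$ is exponential in $m/\Lambda^2$, up to polylogarithmic factors in the exponent. Two questions remain open.

The first is whether polynomial time suffices for some ratio between $\sqrt{m/\log m}$ and $o(\sqrt m)$. The second is whether the trade-off holds for the extended UFP, with $m\log(2+d_{max}/u_{min})$ in place of $m$. Our proof does not give this, because it needs every detour to be usable by every request.
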